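# Recognizing the Spectrum of a Weighted Graph is Complete for the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral barycentre is obtained by projecting a list of numbers onto the set of spectra of weighted graphs. We prove that deciding whether a rational list belongs to this set is ∃ℝ-complete. This holds for the normalized Laplacian and for the adjacency matrix, where the question is the symmetric nonnegative inverse eigenvalue problem. It remains true when any number of zero adjacency eigenvalues may be appended. Moreover, for every real algebraic number there is a realizable rational list that cannot be realized over any field that omits this number. The main tool is a construction that records an arbitrary block model, with no edges inside its communities, in the eigenvalues of one odd cycle. We deduce that the spectral barycentre of two graphs with weights 2 and −1 is ∃ℝ-hard. The case of positive weights remains open.

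## 1 Introduction, problem statement, and related work

### 1.1 The spectrum of a barycentre graph

A weighted graph is a symmetric nonnegative matrix $(w_{ij})$; loops are allowed. Its normalized adjacency matrix $\hat A$ has entries $w_{ij}/\sqrt{d_id_j}$, where the $d_i$ are the degrees. We write $\lambda(G)$ for the sorted eigenvalues of the normalized Laplacian $I-\hat A$, and $\mathcal R$ for the set of all such lists.

Meyer [16] summarizes a sample of graphs by a barycentre for the pseudo-distance $d(G,G')=\|\lambda(G)-\lambda(G')\|_2$. If the weights $\omega_t$ sum to one, minimizing $\sum_t\omega_t d^2(G,G_t)$ amounts to projecting $\sum_t\omega_t\lambda(G_t)$ onto $\mathcal R$. Equal weights give the Fréchet mean, and weights of both signs occur in Fréchet regression [21].

In [16] the constraint $\lambda\in\mathcal R$ is relaxed, and eigenvectors are chosen from the library of Soules bases. As that paper observes, the resulting matrix need not be a normalized Laplacian. One would like a test for membership in $\mathcal R$, and a library that supplies eigenvectors whenever the test succeeds.

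### 1.2 Formulation of the problem

We consider three questions about a list of rational numbers written in binary.

- **(P1)** Does the list belong to $\mathcal R$?
- **(P2)** Is it the spectrum of a symmetric nonnegative matrix?
- **(P3)** Does it become such a spectrum after some number of zeros is appended?

Problem (P2) is the symmetric nonnegative inverse eigenvalue problem. Problem (P3) asks whether the list gives, up to a positive factor, the nonzero eigenvalues of some stochastic block model, with no limit on the number of blocks.

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of integer polynomial equations over $\mathbb R$. It contains NP and is contained in PSPACE [4]. A *bounded system* is a system of integer quadratic equations whose real solutions all have coordinates in $[-1,1]$. Finding out whether quadratic polynomials have a common zero in the unit ball is ∃ℝ-complete [22]. Adding a slack variable and the equation $\|y\|^2=1$ shows that solvability of bounded systems is ∃ℝ-hard.

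### 1.3 State of the art

For the combinatorial Laplacian, every nonnegative list that contains zero is realizable with a Soules basis [5]. For (P2) there are many sufficient conditions [8, 23], several of which are equivalent [6]. Exact descriptions concern small orders or special lists; see [13, 24], and [25] for recent work without symmetry.

Borobia and Canogar [2] proved NP-hardness for real spectra, and by a theorem of Fiedler [8] their reduction also applies to (P2). It tests whether a list splits into two realizable parts, so it cannot give more than NP-hardness.

Without symmetry, Boyle and Handelman [3] solved (P3) by explicit conditions on power sums. Symmetry changes that problem: a symmetric realization of rank $D$ can be reduced to order $D(D+1)/2$ [12]. Ferguson and Meyer [7] fit block models to prescribed eigenvalues numerically.

Realization problems with a *prescribed* combinatorial pattern are known to be universal [17, 22]. In (P1)–(P3) no pattern is prescribed, so the eigenvalues have to impose one.

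### 1.4 Content of the paper: overview of the results

**Theorem 1.** *A deterministic polynomial-time algorithm maps each bounded system $F$ to a rational list $\sigma$ with entries in $[-1,1]$ and largest entry $1$, such that the following hold.*

1. *If $F$ has a real solution, then $1-\sigma$ is the normalized Laplacian spectrum of a connected weighted graph without loops or triangles.*
2. *If a symmetric nonnegative matrix $A$ of any order has the same nonzero eigenvalues as $\sigma$, then $F$ has a solution in the field generated by the entries of $A$. If $A$ is the normalized adjacency matrix of a graph, the same holds for the field generated by its weights.*

*In particular, (P1), (P2) and (P3) are ∃ℝ-complete.*

**Corollary 1.**

1. *For every real algebraic number $\alpha$ there is a rational list in $\mathcal R$ such that the weights of every graph realizing it generate a field containing $\alpha$.*
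2. *For large $q$ there is a rational list of bit length $\mathrm{poly}(q)$ whose distance to $\mathcal R$ is positive and at most $2^{-2^{q/2}}$.*
3. *Given two graphs $G_1,G_2$ with rational weights and a rational $t$, it is ∃ℝ-hard to decide whether some graph $G$ satisfies $2d^2(G,G_1)-d^2(G,G_2)\le t$.*

Thus, unless NP = ∃ℝ, no library of bases can give every realizable list a certificate that is checkable in polynomial time.

## 2 A tour of the key ideas

**Idea 1.** The spectrum of an odd cycle determines the cycle, up to splitting its vertices into twins. Attach a light graph to the cycle, and take the Fourier transform of the displacement of the eigenvalues. After a suitable filter, a chord appears at three nearby positions, a light vertex at two, and a light edge at one. These contributions are nonnegative away from the origin, so an isolated peak can only come from a light edge. In this way the spectrum prescribes a block model.

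**Idea 2.** A graph with $\operatorname{tr}A^3=0$ has no triangles. Two edges with a common end then force an exact zero, even when their weights are known only approximately. We design a block model whose triangle-free realizations of nearly minimal Frobenius norm contain many copies of a given zero pattern.

**Idea 3.** The spectrum also prescribes the rank exactly. With enough copies, one of them must have small rank. We choose the pattern so that this solves $F$.

**Idea 4.** The list has to be written without knowing a solution of $F$. We confine all solutions to a tiny known neighbourhood, and correct the remaining error in the eigenvalues by changing weights that preserve the rank bound.

### 2.1 Organization of the paper

Section 3 states the encoding theorem, which is proved in Section 7. Section 4 carries out Ideas 2 and 3. Section 5 carries out Idea 4 and proves Theorem 1 and Corollary 1. Section 6 discusses what remains open.

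Throughout, $N\ge100$ bounds the input length and the orders of the matrices. **The symbols $O(\cdot)$ and $\lesssim$ hide factors at most $2^{N^K}$, and $o(1)$ means $O(\varepsilon^{1/N^K})$**, where $K$ is an absolute constant. We take $\varepsilon=2^{-N^{K_0}}$, with $K_0$ a sufficiently large absolute constant. The decreasing singular values of $W$, extended by zeros, are denoted by $\mathrm{sv}_i(W)$.

## 3 Encoding a block model: definition and properties

Let $W^*$ be a weighted graph with $\|W^*\|=O(1)$. Suppose that its vertices are partitioned into $k$ communities, none of which contains an edge or a loop. Let the columns of $U^*$ be the unit indicator vectors of the communities. The *block model* of $W^*$ is $Q=U^{*T}W^*U^*$.

Choose positive integers $s_1,\dots,s_k$ such that $|\sum n_xs_x|>10$ for every nonzero integer vector with $\sum|n_x|\le8$. A greedy choice gives numbers polynomial in $k$. Put $m=8\max s_x+11$, so that $m$ is odd and the same separation holds modulo $m$.

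Let $C$ be the adjacency matrix of the cycle $\mathbb Z_m$, and let $\delta_i$ denote the coordinate vectors. Let $S$ be the $k\times m$ matrix with rows $\delta_{s_x}+\delta_{-s_x}$. Define

$$A^*=\begin{pmatrix}C&\varepsilon S^TU^{*T}\\ \varepsilon U^*S&\varepsilon W^*\end{pmatrix}.\tag{1}$$

A symmetric nonnegative matrix $A$ of order at most $N$ *matches* $A^*$ if, after padding both with zeros to order $N$, their sorted eigenvalues differ by at most $\varepsilon^4$.

**Theorem 2.** *If $A$ matches $A^*$, then there are a principal submatrix $\varepsilon W$ of $A$ and a nonnegative matrix $U$ with $k$ orthonormal columns such that*

$$\mathrm{sv}_i(W)\le \mathrm{sv}_i(W^*)+o(1)\ \text{ for all }i,\qquad U^TWU\ge Q-o(1)\ \text{ entrywise}.$$

The columns of $U$ have disjoint supports, which we call the communities of $W$.

## 4 A block model that solves a system of equations

### 4.1 From equations to a zero pattern

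The next lemma combines the von Staudt constructions used in [17] with the reduction to a small range found in [1].

**Lemma 1.** *Let $F$ be a bounded system of length $\ell$, let $L\ge1$, and put $\delta=2^{-2^L}$. In time $\mathrm{poly}(\ell,2^L)$ one can compute a rational nonnegative matrix $B^0$ with $\mathrm{poly}(\ell+L)$ rows and columns, and an integer $r$, with these properties.*

- *(a) No row or column is zero. The nonzero entries are at least $1$ and are $O(1)$. There is an $r\times r$ unit lower triangular submatrix, and $B^0$ is within $O(\delta)$ of a matrix of rank $r$.*
- *(b) If $F$ is solvable, some nonnegative matrix $B^0+O(\delta)$ has the support of $B^0$ and rank $r$.*
- *(c) If a real matrix has the support of $B^0$ and rank at most $r$, then $F$ has a solution in the field generated by its entries.*

*Proof.* Introduce unknowns $\eta_0,\dots,\eta_L$ with $2\eta_0=3$ and $\eta_{j+1}-1=(\eta_j-1)^2$, so that $\eta_L=1+\delta$. Substitute $y_i=(z_i-2)/(\eta_L-1)$ in $F$, and multiply its equations by $(\eta_L-1)^2$. Rearrange every equation so that both sides have nonnegative coefficients, and add 1 to both sides.

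Evaluate the two sides by additions and multiplications, with a new variable for each intermediate result. We obtain an equivalent system of equations of the forms $x=1$, $xy=z$ and $x+y=z$. Evaluation at $z_i=2$ gives values that are at least 1, are $O(1)$, and satisfy the system up to $O(\delta)$. Every exact solution is within $O(\delta)$ of these values.

Starting from a basis $e_1,e_2,e_3$ of $\mathbb R^3$, consider the following points and linear relations.

- $p=e_1+e_3$ and $q=e_3-e_2$.
- For each variable $x$: $u_x=e_1+xe_2$, $\ v_x=e_1+xe_3$, $\ w_x=e_3-xe_2$, $\ v_x=u_x+xq$, $\ w_x=p-u_x$.
- For $x=1$: $u_x=p-q$.
- For $xy=z$: $u_z=v_x-xw_y$.
- For $x+y=z$, with a new point $t$: $t=u_x+e_3$, $\ t=p+xe_2$, $\ u_z=t-w_y$.

For each point $b$, add a point $\bar b$ and the relation $b+\bar b=0$. Move all terms to the left, and replace each negative term $-\alpha b$ by $\alpha\bar b$. Let $B^0$ be the coefficient matrix at the approximate values, with one row per relation and one column per point. Let $r+3$ be the number of points.

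Every point other than $e_1,e_2,e_3$ has a relation that defines it from earlier points. This gives the triangular submatrix. The coordinates of the points give three vectors that $B^0$ sends to $O(\delta)$, and they restrict to the identity on $e_1,e_2,e_3$. This proves (a). Using an exact solution proves (b).

In (c), the kernel has dimension three and is parametrized by the coordinates $e_1,e_2,e_3$. Each point is a linear form on the kernel. These forms satisfy the listed relations with some nonzero coefficients. Rescale $e_2,e_3$ so that $p$ and $q$ have their intended directions, and define $x$ by $u_x\propto e_1+xe_2$. Each of $v_x,w_x,t$ is nonzero and lies in two distinct known planes, so it has its intended direction. The remaining relations give $x=1$, $xy=z$ and $x+y=z$. Only field operations were used. ∎

### 4.2 Forcing many copies of the pattern

Put $B=B^0\oplus B^0$ and let $c\ge3$. The graph $W^*$ has a community of $c$ vertices for each row $x$ of $B$, one for each column $y$, and one more called $a$. With $J$ the all-ones matrix, the blocks between them are

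$$W^*_{xy}=B_{xy}I,\qquad W^*_{xa}=Q_{xa}I,\qquad W^*_{ya}=Q_{ya}\frac{J-I}{c-1},$$

where

$$Q_{xa}^2=\sum_yB_{xy}^2,\qquad Q_{ya}^2=2(c-1)^2\sum_xB_{xy}^2 .\tag{2}$$

We add communities of one vertex, attached by constant blocks that we call *stars*.

- Each row $x$ has a *guard*. It is joined to $x$ and to every $y$ with $B_{xy}=0$, with entry 1 in $Q$.
- Each community introduced so far has a *partner*, joined to it alone. These entries of $Q$ all equal one integer of size $O(1)$, at least twice the norm of the graph without partners.

The range of $U^*$ is invariant under $W^*$. Because of the partners, the $k$ largest singular values of $W^*$ are those of $Q$. The graphs $W^*$ and $A^*$ have no loops or triangles. Neither $k$ nor $m$ depends on $c$.

**Lemma 2.** *If $A$ matches $A^*$ and $\operatorname{tr}A^3=0$, then $A$ has submatrices $B^{(1)},\dots,B^{(c)}$ with the support of $B$ such that $\operatorname{rank}A\ge2\sum_t\operatorname{rank}B^{(t)}$.*

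*Proof.* Take $W$ and $U$ from Theorem 2. The graph $W$ has no loops or triangles. As in the equality case of interlacing [10],

$$\|WU-UQ\|_F^2\le\sum_{i\le k}\mathrm{sv}_i(W)^2-2\langle U^TWU,Q\rangle+\|Q\|_F^2\le o(1).$$

Let $\kappa=o(1)$ be a positive bound for $\|WU-UQ\|_F$. For a vertex $v$ in a community, let $u_v$ be its entry in $U$. One of the intervals $(\kappa^{(j+1)/(N+2)},\kappa^{j/(N+2)}]$, $1\le j\le N+1$, contains no $u_v$. Keep only the vertices whose entries lie above it.

Put $\mu_v=u_v^2$. For $v,w$ in communities $z,z'$ with $Q_{zz'}>0$, put $K_{vw}=W_{vw}/(Q_{zz'}u_vu_w)$. By the choice of the interval,

$$\sum_{w\in z'}\mu_w=1+o(1),\qquad \sum_{w\in z'}\mu_wK_{vw}=1+o(1)\quad\text{for every }v\in z.\tag{3}$$

*A sum of squares.* Suppose that $B_{xy}>0$. Let $\mathbb E$ denote the sum over $v\in a$, $i\in x$, $j\in y$ with weights $\mu_v\mu_i\mu_j$, and define

$$\mathcal D_{xy}=\mathbb E\,K_{vi}\big(c-K_{ij}-(c-1)K_{vj}\big)^2+\mathbb E\,K_{ij}\big(c-K_{vi}-(c-1)K_{vj}\big)^2 .$$

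Since $K_{vi}K_{ij}K_{vj}=0$, equation (3) gives

$$\mathcal D_{xy}=\mathbb EK_{ij}^2+\mathbb EK_{vi}^2+2(c-1)^2\,\mathbb EK_{vj}^2-2c^2+o(1).$$

For a star, put $\mathcal D_{zz'}=\sum\mu_v\mu_w(K_{vw}-1)^2=\sum\mu_v\mu_wK_{vw}^2-1+o(1)$. By (2), the quantity

$$\sum B_{xy}^2\mathcal D_{xy}+\sum_{\text{stars}}Q_{zz'}^2\mathcal D_{zz'}$$

is at most $\frac12\|W\|_F^2-\gamma+o(1)$, where $\gamma=2c^2\sum B_{xy}^2+\sum_{\text{stars}}Q_{zz'}^2=\frac12\|W^*\|_F^2$. Theorem 2 therefore shows that every $\mathcal D$ is $o(1)$.

Call a vertex *heavy* if $\mu_v\ge N^{-5}$, and an edge *strong* if $K_{vw}\ge1/2$. In a star, all heavy pairs are adjacent. For heavy $v\in a$, $i\in x$, $j\in y$ with $B_{xy}>0$, we have the following alternatives.

- **(A)** If $vi$ is strong, then exactly one of $K_{ij},K_{vj}$ is nonzero. It equals $c+o(1)$ or $c/(c-1)+o(1)$, respectively.
- **(B)** If $ij$ is strong, the same holds for $K_{vi},K_{vj}$.

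*One copy.* Fix a connected component of the bipartite pattern of $B$, and a vertex $v\in a$ with $\mu_v\ge N^{-3}$. By (3), $K_{vi}\le2N^3$. Vertices that are not heavy thus contribute at most $2/N$ to the second sum in (3). Hence $v$ has a strong edge to a heavy vertex $i_x$ in each row community $x$.

Each column community $y$ contains a heavy vertex $j_y$ that is not adjacent to $v$. Otherwise (A) would make that sum at least $(1-N^{-4})c/(c-1)-o(1)$, contrary to (3). By (A), the edge $i_xj_y$ is strong whenever $B_{xy}>0$. When $B_{xy}=0$, a heavy guard vertex is a common neighbour, so the edge is absent. The selected submatrix has exactly the required support.

By (B) and connectedness, one set $\Gamma\ni v$ of heavy vertices of $a$ consists of the heavy neighbours of each $i_x$ and of the heavy non-neighbours of each $j_y$. By (3), $\mu(\Gamma)\le1/c+o(1)$.

*Many copies.* For $t=1,\dots,c$, repeat this construction with a vertex $v_t$ outside $\Gamma_1\cup\dots\cup\Gamma_{t-1}$. The remaining mass is at least $1/c-o(1)$, so we can choose $\mu_{v_t}\ge N^{-3}$.

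For $t'<t$, the vertex $v_t$ is adjacent to the row vertices of copy $t$ and to the column vertices of copy $t'$. These two sets have no edges between them. The guards exclude edges between rows and columns of different components. The matrix $\mathbf B$ between all selected row and column vertices is therefore block triangular, and its rank is at least $\sum_t\operatorname{rank}B^{(t)}$.

Finally, since $c\ge3$, any two selected column vertices have a common neighbour in $a$. Selecting these rows and columns of $A$ gives $\begin{pmatrix}*&\mathbf B\\ \mathbf B^T&0\end{pmatrix}$, which has rank at least $2\operatorname{rank}\mathbf B$. ∎

## 5 The reconstruction of a graph with a rational spectrum

### 5.1 A family of graphs of bounded rank

Let $P$ be the set of vertices in the row and column communities. The graph $A^*$ has $c+n_0$ other vertices, where $n_0$ does not depend on $c$. Choose $c=n_0+4$ and put

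$$D=4rc+2(c+n_0)+6<2c(2r+2).\tag{4}$$

Give each vertex outside $P$ a new pendant neighbour. Then add a pentagon with one pendant edge, on six new vertices, and join it to the cycle by one edge. The resulting graph $\mathcal G$ is connected and has no triangles. Take $N=\mathrm{poly}(\ell+L)$ to be at least $D^2$ and at least the order of $\mathcal G$.

A parameter vector $\theta$ consists of a weight for each edge of $\mathcal G$ that is not inside $P$, and a scale $\theta_v$ for each $v\in P$. For $B'$ with the support of $B^0$, let $\mathcal A(\theta,B')$ be the corresponding weighted graph. An edge $ij$ inside $P$, with $i\in x$ and $j\in y$, has weight $\theta_i\theta_j(B'\oplus B')_{xy}$.

Deleting the $c+n_0$ old vertices outside $P$ lowers the rank by at most $2(c+n_0)$. Hence

$$\operatorname{rank}B'=r\quad\Longrightarrow\quad\operatorname{rank}\mathcal A(\theta,B')\le D.\tag{5}$$

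Write $a_1,a_2,\dots$ for the coefficients of a characteristic polynomial after the leading one. Without loops and triangles, $a_1=a_3=0$. Let $\Phi(\theta,B')=(a_2,a_4,a_5,\dots,a_D)$ for the matrix $\mathcal A(\theta,B')$.

### 5.2 A point where all the coefficients can be adjusted

We use the Jacobian method for inverse eigenvalue problems; compare [18]. From now on $K_0$ is fixed, and the implied factors may include fixed powers of $1/\varepsilon$.

**Lemma 3.** *In time $\mathrm{poly}(N,2^L)$ one can compute a rational $\theta^1$, with all coordinates $\gtrsim1$ and $O(1)$, such that $\|\mathcal A(\theta^1,B^0)-A^*\oplus0\|\le\varepsilon^5$ and $\mathrm{sv}_{D-2}\big(\partial_\theta\Phi(\theta^1,B^0)\big)\gtrsim1$.*

*Proof.* Form a subgraph $\mathcal G_0$ of $\mathcal G$ as follows. In $P$, keep only the rows and columns of the triangular submatrices, and between them keep only the diagonal edges. Then $\mathcal G_0$ has $D$ vertices and is connected. It has a perfect matching made of the diagonal edges, the pendant edges, and two edges of the pentagon.

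Call a weighted triangle-free graph on $2j$ vertices *adjustable* if the Jacobian of $(a_2,a_4,a_5,\dots,a_{2j})$ in its edge weights has rank $2j-2$. We build an adjustable spanning subgraph of $\mathcal G_0$.

Start with the pentagon $12345$ and the pendant edge $16$. Give $16,23,45$ distinct positive weights, give $12,34$ small positive weights, and give $51$ weight zero. The derivative of $(a_2,a_4,a_6)$ in the three matching weights is nonsingular, by the Vandermonde determinant. The coefficient $a_5$ has zero derivative in these weights and nonzero derivative in the weight of $51$. So some fixed choice of positive integer weights is adjustable.

Suppose that the current graph is adjustable, connected and has positive weights. Add a matching edge of weight $\alpha$, joined to an old vertex $s$ by an edge of weight $\beta$. If $f$ and $g$ are the characteristic polynomials of the old graph with and without $s$, the new one is

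$$(X^2-\alpha^2)f-\beta^2Xg.$$

At $\beta=0$, the derivatives in the old weights span $2j-2$ dimensions of multiples of $X^2-\alpha^2$. The derivatives in $\alpha^2$ and $\beta^2$ are $-f$ and $-Xg$. For generic $\alpha$, these are independent modulo $X^2-\alpha^2$ unless $g/f$ is odd. But $g/f=\sum_i(M^i)_{ss}X^{-i-1}$, where $M$ is the old adjacency matrix, and there is an odd closed walk at $s$.

The Gram determinant of the Jacobian is thus a nonzero polynomial in $\alpha,\beta$ of degree at most $8j$. A search finds positive integers $\alpha,\beta\le8j+1$ at which it does not vanish. At the end, the Gram determinant is a positive integer and the Jacobian is $O(1)$, so its least singular value is $\gtrsim1$.

We now return to $\mathcal G$. Let $t=2^{-N^K}$ with $K$ large. In each triangular submatrix, scale column $i$ by $t^{-i}$, and row $i$ by $t^i$ times the chosen weight of its diagonal edge. Scale the other vertices of $P$ by $t^N$. Give weight $t$ to the unused edges that are not inside $P$. The matrix, and its derivatives in the chosen weights, differ by $O(t)$ from those just constructed. We obtain a point $\theta^\circ$, with coordinates $\gtrsim1$ and $O(1)$, at which the Gram determinant of $\partial_\theta\Phi$ is $\gtrsim1$.

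Choose a rational $\theta^*\ge0$ of size $O(1)$ with $\|\mathcal A(\theta^*,B^0)-A^*\oplus0\|\le\varepsilon^6$. On the segment $(1-\tau)\theta^*+\tau\theta^\circ$, the Gram determinant is a polynomial in $\tau$ of degree at most $h=\mathrm{poly}(N)$. Take $\tau_0\gtrsim1$ small enough that the points $\tau_0,2\tau_0,\dots,(h+1)\tau_0$ all satisfy the required norm bound. By Lagrange interpolation, the determinant is $\gtrsim1$ at one of them. ∎

### 5.3 Proof of Theorem 1

Choose the least $L$ for which $2^L\ge N^{K_1}$, with $K_1$ a large absolute constant. Then $2^L=\mathrm{poly}(\ell)$, and $\delta$ is small compared with all the bounds above.

*The list.* By Lemma 1(a) and the argument for (5), $\mathcal A(\theta^1,B^0)$ is within $O(\delta)$ of a matrix of rank at most $D$. Approximate its $D$ eigenvalues of largest modulus by rationals to within $\delta$, and subtract their mean. The resulting numbers satisfy $\sum\nu_i=0$ and $\sum\nu_i^3=O(\delta)$.

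Let $\omega_i=1$ on the $D/2$ entries of largest modulus, and $\omega_i=-1$ on the others. Then $\sum(\nu_i+t\omega_i)=0$ and

$$\sum(\nu_i+t\omega_i)^3=\sum\nu_i^3+3t\sum\omega_i\nu_i^2,\qquad \sum\omega_i\nu_i^2=2m+o(1).$$

A rational $t=O(\delta)$ makes the sum of cubes vanish. Let $\tilde\sigma$ consist of the numbers $\nu_i+t\omega_i$, padded with zeros to the order of $\mathcal G$. It is within $\varepsilon^4$ of the padded spectrum of $A^*$. The output is $\sigma=\tilde\sigma/\max\tilde\sigma$.

*Assertion 1.* Take the matrix $B'=B^0+O(\delta)$ of Lemma 1(b). The vector $\Phi(\theta^1,B')$ is within $O(\delta)$ of the corresponding coefficients of $\prod(X-\tilde\sigma_i)$. The Jacobian has least singular value $s\gtrsim1$, and nearby second derivatives are $O(1)$.

By the quantitative open mapping theorem [9], the image of a ball of radius $\varrho$ contains a ball of radius $s\varrho/2$, provided the Jacobian varies by at most $s/2$ on the ball. Hence some positive $\theta$ gives exactly the required coefficients. By (5), the coefficients beyond $a_D$ vanish, so $A=\mathcal A(\theta,B')$ has spectrum $\tilde\sigma$.

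Since $\mathcal G$ is connected, $A$ has a positive Perron vector $p$. The graph with weights $p_iA_{ij}p_j$ has normalized adjacency matrix $A/\max\tilde\sigma$.

*Assertion 2.* After a rational rescaling, $A$ has the nonzero eigenvalues of $\tilde\sigma$. We first reduce its order, as in [12]. Write $A=Y\Theta Y^T$, where $\Theta$ holds the nonzero eigenvalues and the rows of $Y$ satisfy $\sum y_vy_v^T=I$. By Carathéodory's theorem, $I=\sum\gamma_vy_vy_v^T$ with at most $D(D+1)/2$ positive coefficients. The matrix $(\sqrt{\gamma_v\gamma_w}A_{vw})$ on those vertices has the same nonzero spectrum, so Lemma 2 applies to it.

By (4), some $B^{(t)}$ has rank at most $2r+1$. One of its two summands has the support of $B^0$ and rank at most $r$. Positive diagonal scalings preserve support and rank. The corresponding submatrix of $A$, or of the weight matrix, therefore satisfies Lemma 1(c).

The two assertions give hardness of (P1)–(P3). Each problem is in ∃ℝ, since one can introduce the matrix and an orthogonal diagonalization as unknowns. For (P3) we use the bound on the order just proved. ∎

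### 5.4 Proof of Corollary 1

1. Express the minimal polynomial of $\alpha$ and an isolating interval by quadratic equations, using slack squares. After a rational rescaling, this is a solvable bounded system in which one coordinate is a fixed nonzero rational multiple of $\alpha$. Apply Theorem 1.

2. Take the unsolvable system $2y_0=1$, $y_{j+1}=y_j^2$, $y_q=0$. Spectra of symmetric nonnegative matrices form a closed set, so the distance from $1-\sigma$ to $\mathcal R$ is positive. Evaluating the construction of Lemma 1 at $y_j=2^{-2^j}$ gives a matrix $B'=B^0+O(\delta)$ within $O(2^{-2^q})$ of rank $r$. The proof of assertion 1 then gives a graph whose first $D$ coefficients are exact and whose other coefficients are $O(2^{-2^q})$. By Ostrowski's bound on polynomial roots [20], its eigenvalues are within $O(2^{-2^q/N})$ of $\tilde\sigma$. Here $N=\mathrm{poly}(q)$.

3. A Soules basis with constant first vector has rational rank-one projections. It realizes $(1+\sigma)/2$ by a rational doubly stochastic matrix $G_1$ [23]. Let $G_2=I$. Then

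$$2d^2(G,G_1)-d^2(G,G_2)=\|\lambda(G)-(1-\sigma)\|^2-\tfrac12\|1-\sigma\|^2 .$$

Take $t=-\frac12\|1-\sigma\|^2$. ∎

## 6 Discussion

Soules bases solve the inverse eigenvalue problem for the combinatorial Laplacian. For the normalized Laplacian, the same problem is as hard as solving real polynomial systems. By Corollary 1, no construction that uses only arithmetic and radicals can realize every rational list in $\mathcal R$.

These are worst-case results about exact realization, and our lists use polynomially many bits per entry. They do not exclude good approximate barycentres, or exact ones for samples from a given block model. We also have not shown that our lists are averages, with positive weights, of spectra of explicit graphs. Whether the equally weighted Fréchet mean is ∃ℝ-hard remains open.

## 7 Additional proofs

This section proves Theorem 2. The distinct eigenvalues $\vartheta=2\cos(2\pi j/m)$ of $C$ are at distance $\gtrsim1$ from each other and from zero. We denote their eigenspaces by $E_\vartheta$.

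### 7.1 Three lemmata

**Lemma 4.** *Consider a symmetric matrix $\begin{pmatrix}C+\Delta&R^T\\R&Z\end{pmatrix}$ with $\Delta,R,Z=o(1)$, and let $\zeta=o(1)$ satisfy $\zeta\ge\|\Delta\|+\|R\|^2$. Its eigenvalues near zero are those of $Z$, up to $O(\zeta)$. Up to $O(\zeta^2+\zeta\|Z\|^2)$, its eigenvalues near $\vartheta$ are $\vartheta$ plus those of the compression to $E_\vartheta$ of*

$$Y=\Delta+\vartheta^{-1}R^TR+\vartheta^{-2}R^TZR.$$

*Proof.* If two diagonal blocks have spectra at distance $g$, deleting the off-diagonal block $R$ moves each eigenvalue by at most $\|R\|^2/g$ [15]. This gives the first claim, and places the other eigenvalues at $\vartheta+O(\zeta)$.

For $\lambda=\vartheta+O(\zeta)$, the Schur complement of $Z-\lambda$ is $C+Y-\lambda+O(\zeta^2+\zeta\|Z\|^2)$. By additivity of inertia, the eigenvalues near $\vartheta$ agree with those of $C+Y$ to this accuracy. Apply [15] again to $E_\vartheta$ and its complement. ∎

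The next lemma is related to the rigidity of periodic Jacobi matrices with closed gaps [11]. The zero eigenvalues allow vertices to be split into twins.

**Lemma 5.** *If $A$ matches $A^*$, then $A=V_0CV_0^T+o(1)$ for a nonnegative matrix $V_0$ with $m$ orthonormal columns.*

*Proof.* We have $\operatorname{tr}A^j=O(\varepsilon)$ for odd $j<m$, and $\operatorname{tr}A^m=2m+O(\varepsilon)$. Let $A'$ be obtained by deleting the entries smaller than $\varepsilon^{1/m}$. It has no odd closed walk shorter than $m$, since such a walk would weigh at least $\varepsilon^{1-2/m}$.

On the other hand, $A'$ has a closed walk of length $m$ and weight at least $N^{-m}$. This walk is an induced cycle with weights $\gtrsim1$. Let $H$ be its matrix. Its determinant is twice the product of the weights, and deleting a vertex leaves a path with a perfect matching. Hence $H^{-1}=O(1)$ and $|(H^{-1})_{jj}|\gtrsim1$.

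Since $\mathrm{sv}_{m+1}(A')=o(1)$, the Schur complement of $H$ in $A'$ is $o(1)$. Any other vertex has its neighbours on the cycle inside some pair $\{i-1,i+1\}$, because there is no shorter odd cycle. Its vector of weights to the cycle is therefore $b=\alpha H\delta_i+\beta\delta_j$, with $\alpha,\beta\ge0$ and $j=i\pm1$. Its diagonal entry in the Schur complement is $-b^TH^{-1}b=-\beta^2(H^{-1})_{jj}$. Thus $\beta=o(1)$.

It follows that $A=XHX^T+o(1)$, where $X\ge0$ has at most one nonzero entry per row. Normalizing the columns gives $A=V_0H'V_0^T+o(1)$ for a cycle $H'$ with weights $w_i$. The second and $m$-th traces give $\sum w_i^2=m+o(1)$ and $\prod w_i=1+o(1)$. Hence

$$\sum(w_i-1)^2\le\sum(w_i^2-1-2\log w_i)=o(1).\qquad∎$$

For vectors on $\mathbb Z_m$ and symmetric $m\times m$ matrices, write

$$(b\star b')(d)=\tfrac12\sum_i(b_ib'_{i+d}+b'_ib_{i+d}),\qquad [Y](d)=\sum_iY_{i,i+d}.$$

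Let $\Sigma$ be either $\Sigma_0=\{\pm2\}$ or $\Sigma_1=\{\pm2,\pm2s_1,\dots,\pm2s_k\}$. No two elements of $\Sigma$ differ by 2, and its Cayley graph has no triangle. Define

$$\Lambda_\Sigma(\psi)=\psi(0)-\sum_{d\in\Sigma}\psi(d)+2\sum_{d\notin\Sigma\cup\{0\}}\psi(d),\qquad \mathcal B_\Sigma=\{u(\delta_i+\delta_j):u\ge0,\ i-j\in\Sigma\}.$$

**Lemma 6.** *For $b\ge0$ we have $\Lambda_\Sigma(b\star b)\gtrsim\operatorname{dist}(b,\mathcal B_\Sigma)^2$.*

*Proof.* In terms of the Cayley graph, the left side is

$$\Lambda=\Big(\sum b_i\Big)^2-4\sum_{\text{edges}}b_ib_j+2\sum_{\text{non-edges}}b_ib_j.$$

The first two terms have a nonnegative sum by the Motzkin–Straus theorem [19]. Relabel so that $b_1\ge b_2\ge\cdots$. There is a non-edge among $1,2,3$, so $b_3^2\le\Lambda$.

If $12$ is a non-edge, then $b_1b_2\le\Lambda$ and $\Lambda\ge b_1^2-m^2b_1b_2$, so $b_1^2\lesssim\Lambda$. If $12$ is an edge, no vertex is adjacent to both ends, and

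$$\Lambda\ge(b_1-b_2)^2-2mb_3(b_1-b_2)-m^2b_3^2.$$

This gives $(b_1-b_2)^2\lesssim\Lambda$. ∎

### 7.2 Proof of Theorem 2

**Step 1: the twins of the cycle.** Let $p\ge0$ be the Perron vector of $A$, with $\|p\|^2=m$ and eigenvalue $\lambda=2+o(1)$. Then $p=V_0\mathbf 1+o(1)$. Let $\kappa=o(1)$ be a positive bound for this error and for the error in Lemma 5.

Start with the classes $T_i=\{v:(V_0)_{vi}\ge\sqrt\kappa\}$. Every $v\in T_i$ satisfies

$$\sum_{w\in T_{i-1}}A_{vw}p_w\ge0.99\,p_v\quad\text{and}\quad\sum_{w\in T_{i+1}}A_{vw}p_w\ge0.99\,p_v.\tag{6}$$

As long as some unassigned vertex with $p_v>0$ satisfies (6) for some $i$, add it to $T_i$. This preserves (6). Let $\mathcal F$ be the set of vertices that remain unassigned. Their rows in $A$ are $o(1)$.

Put $\pi_i=\|p|_{T_i}\|=1+o(1)$, and let $V$ have columns $p|_{T_i}/\pi_i$. Define

$$R=AV-VC,\quad \Delta=V^TR,\quad R_\perp=R-V\Delta,\quad Z=(I-VV^T)A(I-VV^T).$$

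All four matrices are $o(1)$. Lemma 4 applies to the range of $V$ and its complement, with off-diagonal block $R_\perp$ and $\zeta=\|\Delta\|+\|R\|^2$. Put $\beta=\varepsilon+\zeta$. The first claim of that lemma gives $\|Z\|\lesssim\beta$.

Let $R_v$ be the rows of $R$. They are nonnegative for $v\in\mathcal F$. For $v\in T_i$, put $h_v=V_{vi}$ and write $R_v=g_v+f_v$. Here $g_v$ has entries $g_v^\pm$ at $i\pm1$, and $f_v\ge0$ vanishes at $i\pm1$. From (6) and $Ap=\lambda p$,

$$|g_v^\pm|\le0.02\,h_v,\qquad\|f_v\|_1\le h_v.\tag{7}$$

**Step 2: what the eigenvalues measure.** Up to known factors, the traces of the compressions of $Y$ to the spaces $E_\vartheta$ are the Fourier coefficients of $[Y]$. Multiplication by $\vartheta$ corresponds to $(C\psi)(d)=\psi(d-1)+\psi(d+1)$. Define

$$\psi=C[\Delta]+[R^TR],\qquad \psi^*=[S^TS]=\sum_x(2\delta_0+\delta_{2s_x}+\delta_{-2s_x}).$$

Apply Lemma 4 to $A$ and to $A^*$, sum the eigenvalues near each $\vartheta$, and multiply by $\vartheta^2$. Since $R_\perp^TR_\perp=R^TR-\Delta^2$, we obtain

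$$C\psi+[R_\perp^TZR_\perp]=\varepsilon^2C\psi^*+\varepsilon^3[S^TQS]+O(\varepsilon^4+\zeta^2).\tag{8}$$

As $C^{-1}=O(1)$, this implies

$$\psi=\varepsilon^2\psi^*+O(\varepsilon^3+\beta\zeta).\tag{9}$$

The function $\psi$ is a sum over vertices. A vertex of $\mathcal F$ contributes $R_v\star R_v$. With $e=\delta_{i-1}+\delta_{i+1}$, a vertex of $T_i$ contributes

$$(h_ve+R_v)\star R_v=(h_ve+g_v)\star g_v+(h_ve+2g_v)\star f_v+f_v\star f_v .$$

The first term is supported on $\{0,\pm2\}$, and $\Lambda_\Sigma$ sends it to $(g_v^+-g_v^-)^2$. The other two terms are nonnegative. In particular,

$$\psi(d)\ge0\quad\text{for }d\notin\{0,\pm2\}.\tag{10}$$

In the second term, the entry $f_v(j)$ contributes a mass between $0.96\,h_vf_v(j)$ and $1.04\,h_vf_v(j)$ at each of the distances $j-i-1$ and $j-i+1$, counted up to sign. Neither distance is zero, and at most one lies in $\Sigma$. Together with Lemma 6, this gives

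$$\sum_{v\notin\mathcal F}\big((g_v^+-g_v^-)^2+h_v\|f_v\|_1\big)+\sum_{v\in\mathcal F}\operatorname{dist}(R_v,\mathcal B_\Sigma)^2\lesssim\Lambda_\Sigma(\psi).\tag{11}$$

**Step 3: $\zeta\lesssim\varepsilon^2$.** By (9), $\Lambda_{\Sigma_0}(\psi)\lesssim\beta^2$. Let $v$ maximize $p_v$ on $\mathcal F$, and suppose that $p_v>0$. The eigenvalue equation gives $\|R_v\|_1=(2+o(1))p_v$. If $R_v$ were within $p_v/1000$ of $\mathcal B_{\Sigma_0}$ in $\ell^1$, then $v$ would satisfy (6). Thus (11) gives $p_v\lesssim\beta$. Consequently $p_w\lesssim\beta$ and $\|R_w\|_1\le3p_w\lesssim\beta$ for every $w\in\mathcal F$.

Write $p=V\pi+p_{\mathcal F}$. Projecting $Ap=\lambda p$ off the range of $V$ gives $R_\perp\pi=\lambda p_{\mathcal F}-Zp_{\mathcal F}$. Hence $\langle R_v,\pi\rangle=O(\zeta+\beta^2)$ for $v\notin\mathcal F$. With (7) and (11), for either choice of $\Sigma$,

$$\|R_v\|\lesssim\Lambda_\Sigma(\psi)^{1/2}+\zeta+\beta^2\qquad(v\notin\mathcal F).\tag{12}$$

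Thus $\|R\|\lesssim\beta$.

For $j\ne i\pm1$, inequality (11) gives $\Delta_{ij}=\sum_{v\in T_i}h_vf_v(j)\lesssim\beta^2$. By Lemma 4, every compression of $\Delta$ to a space $E_\vartheta$ is $O(\beta^2)$. For an $m$-th root of unity $\omega$, the vector $\phi=(\omega^j)_j$ is an eigenvector of $C$, and

$$\phi^T\Delta\phi=2\omega\sum_j\Delta_{j,j+1}\,\omega^{2j}+O(\beta^2).$$

Since $m$ is odd, $\omega^2$ runs over all the roots of unity. So the entries $\Delta_{j,j+1}$ are also $O(\beta^2)$. We have shown that $\zeta\lesssim(\varepsilon+\zeta)^2$. As $\zeta=o(1)$, it follows that $\zeta\lesssim\varepsilon^2$.

**Step 4: the communities.** We have $\Lambda_{\Sigma_1}(\psi^*)=0$, so (9) gives $\Lambda_{\Sigma_1}(\psi)\lesssim\varepsilon^3$. By (12), the rows outside $\mathcal F$ are $O(\varepsilon^{3/2})$. By (11), the rows in $\mathcal F$ have the form

$$R_v=\varepsilon u_v(\delta_{t_v+\rho_v}+\delta_{t_v-\rho_v})+O(\varepsilon^{3/2}),$$

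where $t_v\in\mathbb Z_m$, $\rho_v\in\{1,s_1,\dots,s_k\}$ and $0\le u_v=O(1)$.

Let community $x$ be $\{v\in\mathcal F:\rho_v=s_x\}$. Evaluate (9) at $2s_x$. By (11), the assigned vertices contribute $O(\varepsilon^3)$ there, so $\sum_{v\in x}u_v^2=1+o(1)$. Let the columns of $U$ be the normalized restrictions of $u$ to the communities.

Let $\varepsilon W$ be the principal submatrix of $A$ on $\mathcal F$. It is also a principal submatrix of $Z$. By Lemma 4, the singular values of $Z$ are those of $\varepsilon W^*$ up to $O(\varepsilon^2)$. This proves the first claim of the theorem.

**Step 5: the block model.** Step 4 gives $[R_\perp^TZR_\perp]=\varepsilon^3(\chi+o(1))$, where

$$\chi(d)=\sum_{v,w\in\mathcal F}u_vW_{vw}u_w\,\#\{\text{choices of signs}:\ t_w-t_v\pm\rho_v\pm\rho_w=d\}.$$

Call $d$ *idle* if it is not of the form $\pm s_x\pm s_y$, and is not within distance 3 of $0$ or of any $\pm2s_x$. At an idle point, the main terms on the right of (8) vanish, while $C\psi\ge0$ by (10) and $\chi\ge0$. Both $\varepsilon^{-3}C\psi$ and $\chi$ are therefore $o(1)$ at idle points.

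Now take $d=s_x+s_y$ with $x\ne y$. The points $d\pm2$ are idle, and (10) gives

$$0\le C\psi(d)\le C\psi(d-2)+C\psi(d+2)=\varepsilon^3\,o(1).$$

Equation (8) yields $\chi(d)=2Q_{xy}+o(1)$.

A pair $(v,w)$ that contributes at $d$ also contributes at $d-2\tau$, $d-2\tau'$ and $d-2\tau-2\tau'$, for some $\tau=\pm\rho_v$ and $\tau'=\pm\rho_w$. The pairs for which one of these points is idle have total weight $o(1)$. For the other pairs, the separation of the numbers $s_z$ forces $\{\tau,\tau'\}=\{s_x,s_y\}$, and the pair contributes once at $d$. Hence

$$2(U^TWU)_{xy}\ge\chi(d)-o(1)=2Q_{xy}-o(1).$$

The diagonal of $Q$ is zero, so the proof is complete. ∎
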